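\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\SW}{\mathrm{SW}_{2,\Theta}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\one}{\mathbf{1}}

\title{\textbf{Sliced Wasserstein Sketches with Optimal Error Rates}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

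\begin{abstract}
A sketch of a probability distribution is useful to the extent that distances can be recovered from it. Akbari, Liu, Hamm and Kolouri recently showed that, under a $(2+\delta)$ moment bound, optimal $M$-atom quantizers on $L$ directions recover the sliced Wasserstein distance within $O(M^{-1})$ from $O(LM)$ real numbers. Our main result is a randomized sketch that, under the same assumption, occupies $O(LM)$ \emph{bits} in expectation and has error $O(M^{-3/2}L^{-1/2})$, with an explicit confidence interval. Its estimate of the squared distance is unbiased and has error $O(M^{-2}L^{-1/2})$. For linearly independent directions, both rates are optimal among all sketches of this size, up to constants. We also determine the squared-distance error of optimal quantizers. Its worst-case order is $M^{-3/2}$, and the rate $M^{-2}$ fails even for a fixed pair of compactly supported measures, which answers a question of those authors. A different choice of $M$ cells attains $M^{-2}$ deterministically, with no assumption on densities.
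\end{abstract}

\section{Introduction}\label{sec:intro}

Searching a collection of point clouds, documents or cell populations requires many comparisons between probability distributions. When the collection is large, each distribution is replaced by a short summary, and distances are estimated from the summaries alone. The quality of such a scheme is the error it guarantees for a given amount of memory.

The sliced Wasserstein distance \citep{rabin2012} suits this setting because it depends only on the quantile functions of one-dimensional projections. \citet{akbari2026} summarize each of $L$ projections by its optimal $M$-atom quantizer. They express the error in the squared distance by an exact identity, derive computable certificates from it, and prove that the distance error is $O(M^{-1})$ when a moment of order $p>2$ is bounded. For the squared distance, their results give $O(M^{-1})$ in general and $O(M^{-2})$ for densities bounded above and below on an interval. They leave open whether $O(M^{-2})$ holds for every pair of optimal quantizers with quantization errors $O(M^{-1})$.

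This paper asks how small the error can be for \emph{any} sketch of comparable size. A summary of $O(M)$ bits cannot reconstruct a quantile function to accuracy better than order $M^{-1}$. A distance, however, is a single number, and reconstruction errors may cancel in it. We force this cancellation by rounding the Haar coefficients of each quantile function at random, using the same random offsets for every distribution. Monotonicity of quantile functions keeps the rounded sequence short. Table~\ref{tab:rates} lists the resulting rates.

\begin{table}[t]
\centering\small
\caption{Worst-case error under a moment bound of order $p>2$. For the dithered sketch, size and errors are expectations. The last two rows are optimal among deterministic and among randomized sketches, respectively, when the directions are linearly independent (Theorem~\ref{thm:minimax}).}
\label{tab:rates}
\medskip
\begin{tabular}{@{}llll@{}}
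\toprule
sketch & size & error in $\SW$ & error in $\SW^2$\\
\midrule
optimal quantizers \citep{akbari2026} & $O(LM)$ reals & $O(M^{-1})$ & $O(M^{-1})$\\
\midrule
optimal quantizers (Theorem~\ref{thm:optimal}) & $O(LM)$ reals & $O(M^{-1})$ & $\Theta(M^{-3/2})$\\
balanced cells (Theorem~\ref{thm:balanced}) & $O(LM)$ reals & $O(M^{-1})$ & $O(M^{-2})$\\
deterministic rounding (Theorem~\ref{thm:minimax}) & $O(LM)$ bits & $\Theta(M^{-1})$ & $\Theta(M^{-2})$\\
dithered rounding (Theorem~\ref{thm:main}) & $O(LM)$ bits & $\Theta(M^{-3/2}L^{-1/2})$ & $\Theta(M^{-2}L^{-1/2})$\\
\bottomrule
\end{tabular}
\end{table}

We prove the following.
\begin{itemize}[leftmargin=*,itemsep=1pt,topsep=2pt]
\item \textbf{A more accurate sliced sketch.} On arbitrary directions, $O(LM)$ bits give distance error $O(M^{-3/2}L^{-1/2})$ with sub-Gaussian tails, and squared-distance error $O(M^{-2}L^{-1/2})$ (Theorem~\ref{thm:main}). The expected comparison time is $O(LM)$.
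\item \textbf{Matching lower bounds.} We find the minimax error of deterministic and of randomized sketches, for the distance and for its square, with no logarithmic gaps (Theorem~\ref{thm:minimax}). In particular, the improvement over $M^{-1}$ requires randomness at this bit budget.
\item \textbf{The sharp rate for optimal quantizers.} Their squared-distance error is $O(M^{-3/2})$ uniformly and $o(M^{-3/2})$ for each fixed pair. Neither statement can be improved (Theorem~\ref{thm:optimal}), so the question above has a negative answer.
\item \textbf{A centroid sketch with rate $M^{-2}$.} Changing only the cells gives squared-distance error $O(M^{-2})$ under the moment bound alone, with a deterministic certificate of the same order (Proposition~\ref{prop:cert} and Theorem~\ref{thm:balanced}).
\end{itemize}
Dithering, wavelet coding and the convexity of one-dimensional clustering costs are known tools, credited below. As in \citet{akbari2026}, errors are measured against the sliced distance on the given directions; the error from choosing finitely many directions is additional. The paper is theoretical and reports no experiments.

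\section{Related Work}\label{sec:related}

\noindent\textbf{Compressed transport comparisons.}
The closest work is \citet{akbari2026}, from which we take the setting, the notion of a centroid sketch and the partition-mismatch identity. They exhibit an $M^{-3/2}$ error for equal-mass sketches of a pair that varies with $M$. Our examples use their device of placing a jump of one quantile function inside a cell of the other, but they concern optimal quantizers and include a fixed pair. For compactly supported data streams, \citet{nguyen2025} obtains expected error $O(1/k)$ in the squared sliced distance from rank sketches with size parameter $k$. \citet{jacobs2026} show that a grid of mesh $h$ on the unit cube preserves $W_2^2$ within $O(h^{1+\alpha})$ for $\alpha$-H\"older densities bounded above and below. \citet{vauthier2026} give unbiased Monte Carlo estimators of the squared sliced distance from evaluations of distribution functions.

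\noindent\textbf{Randomized rounding and wavelet coding.}
Our estimator multiplies two independently dithered differences. This is the bi-dithered quantization of \citet{jacques2017}, who apply it after a restricted isometry. \citet{alon2017} use randomized rounding to build optimal distance sketches for Euclidean point sets; in high dimension their error decays as the inverse square root of the number of bits. \citet{alistarh2017} combine randomized rounding with the integer codes of \citet{elias1975}, as we do. Quantizing wavelet coefficients is a standard way to attain the metric entropy of a function class \citep{cohen2001}, and the deterministic $M^{-1}$ rate in Table~\ref{tab:rates} reflects the classical entropy of monotone functions \citep{birman1967}. Our contribution here is a choice of levels and step sizes for unbounded quantile functions that makes one sketch optimal for both the distance and its square.

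\noindent\textbf{Sketching lower bounds.}
\citet{andoni2020} show that estimating a one-dimensional hinge loss on bounded data within $\epsilon$ takes space $\Theta(\epsilon^{-1/2})$. Their upper bound uses groups of small mass and small diameter, and our balanced cells are a tail-weighted form of that idea. Their lower bound is a reduction from indexing, which our squared-distance bound parallels when $L=1$. The other randomized lower bounds below follow the pattern of one-way Gap-Hamming bounds \citep{woodruff2004} and their combination with indexing \citep{andoni2016}; we prove them directly.

\noindent\textbf{Quantization theory.}
We use basic properties of optimal quantizers from \citet{graf2000}. The $O(M^{-1})$ quantization error under a moment bound is the extended Pierce lemma \citep{luschgy2008}. Convexity of the optimal cost in $M$ is known for discrete inputs \citep{aggarwal1994,gronlund2017}, and we repeat the exchange argument for general measures. The quantity $\Lambda$ in our certificate is the functional $J_1$ of \citet{bobkov2019}. The upper half of that certificate expresses the known monotonicity of maximal covariance in the convex order \citep[see][]{wiesel2023}.

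\section{Dithered and Balanced Sketches}\label{sec:method}

\noindent\textbf{Notation.}
We write $\Pcal_2(\R^d)$ for the laws with a finite second moment, $Q_\mu$ for the left-continuous quantile function of a law $\mu$ on $\R$, and $dQ_\mu$ for its Stieltjes measure on $(0,1)$. Norms and inner products are taken on $(0,1)$, with $\norm{\cdot}=\norm{\cdot}_2$. Thus $W_2(\mu,\nu)=\norm{Q_\mu-Q_\nu}$. Given unit vectors $\Theta=(\theta_1,\dots,\theta_L)$, let $\mu_\ell$ be the law of $\theta_\ell^\top X$ for $X\sim\mu$, and put
\[
 \SW^2(\mu,\nu)=\frac1L\sum_{\ell=1}^LW_2^2(\mu_\ell,\nu_\ell).
\]
Fix $2<p<\infty$ and $R>0$, and define
\[
 \Mcal_p(R)=\bigl\{\mu\in\Pcal_2(\R^d):\ \E\abs{\theta_\ell^\top X}^p\le R^p\text{ for every }\ell\bigr\}.
\]
This class contains every law with $\E\norm X^p\le R^p$, which is the hypothesis of \citet{akbari2026}. The positive constants $c_p,C_p$ depend only on $p$ and may change between occurrences.

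\subsection{One-dimensional building block}
The Haar basis of $L^2(0,1)$ consists of the constant $1$ and the functions $\psi_I=\abs I^{-1/2}(\one_{I^+}-\one_{I^-})$, where $I$ is a dyadic interval with left and right halves $I^-,I^+$. Quantile functions may be unbounded near $0$ and $1$, so we group the basis by location as well as by scale.

Give each basis function a \emph{type} $(i,k)$ as follows. The constant has type $(0,0)$. If $I$ has an endpoint at $0$ or $1$ and $\abs I=2^{-i}$, then $\psi_I$ has type $(i,0)$. Every other $I$ lies in exactly one of the \emph{blocks}
\[
 [2^{-i},2^{1-i}],\qquad[1-2^{1-i},1-2^{-i}],\qquad i\ge2,
\]
and $\psi_I$ has type $(i,k)$, where $\abs I=2^{-i-k}$. With $\kappa=\frac12-\frac1p$, the \emph{level} of a function of type $(i,k)$ is $k+\lfloor\kappa i\rfloor$. Let $\Psi_n$ be the set of basis functions of level $n$. For an integer $M\ge1$, the step sizes are
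\begin{equation}\label{eq:steps}
 \tau_\psi=RM^{-3/2}\min\{1,2^n/M\},\qquad\psi\in\Psi_n .
\end{equation}

Each $\Psi_n$ is finite, so we may enumerate the basis in order of increasing level. A finitely supported integer sequence $(z_\psi)$ is stored as the list of its nonzero entries. For each entry we write a continuation bit, the sign, and Elias codes of $\abs{z_\psi}$ and of the gap $g\ge1$ from the preceding nonzero position (or from position zero). An entry costs $O(1+\log g+\log\abs{z_\psi})$ bits, and one more bit ends the list.

\subsection{Sliced sketch and comparison}
\begin{definition}[dithered sketch]\label{def:dither}
Let $U^{(j)}_{\ell\psi}$, for $j\in\{1,2\}$, $1\le\ell\le L$ and $\psi$ in the Haar basis, be independent and uniform on $[0,1)$. These \emph{dithers} are common to all measures. The dithered sketch of $\mu$ stores the $2L$ integer sequences
\[
 z^{(j)}_{\ell\psi}(\mu)=\Bigl\lfloor\langle Q_{\mu_\ell},\psi\rangle/\tau_\psi+U^{(j)}_{\ell\psi}\Bigr\rfloor .
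\]
Two sketches are compared by
\begin{equation}\label{eq:estimator}
 \tilde D^2(\mu,\nu)=\frac1L\sum_{\ell,\psi}\tau_\psi^2
 \bigl(z^{(1)}_{\ell\psi}(\mu)-z^{(1)}_{\ell\psi}(\nu)\bigr)
 \bigl(z^{(2)}_{\ell\psi}(\mu)-z^{(2)}_{\ell\psi}(\nu)\bigr).
\end{equation}
\end{definition}
The floor function is monotone, so the two factors never have opposite signs. Hence $\tilde D\ge0$ is well defined. The sum is computed by merging the stored lists. The dithers, like the directions, are drawn once and are not counted in the size of a sketch. Appendix~\ref{app:impl} gives the construction time.

\subsection{Centroid sketches and balanced cells}
Following \citet{akbari2026}, a \emph{centroid sketch} of $\mu\in\Pcal_2(\R)$ divides $(0,1)$ into finitely many intervals, called cells, and replaces $Q_\mu$ by its average on each. Write $\hat Q_\mu$ for the resulting step function, and set
\[
 r_\mu=Q_\mu-\hat Q_\mu,\qquad\varepsilon_\mu=\norm{r_\mu},\qquad\varphi_\mu(s)=\int_0^sr_\mu .
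\]
On each cell $r_\mu$ is nondecreasing with mean zero. Hence $\varphi_\mu\le0$, with equality at cell boundaries. Two sketches are compared by $D=\norm{\hat Q_\mu-\hat Q_\nu}$, and $D_{\Theta,M}^2$ is the average of $D^2$ over the slices when each sketch has at most $M$ cells. An \emph{optimal quantizer}, meaning a $W_2$-closest measure with at most $M$ atoms, is a centroid sketch.

With $w(s)=\sqrt{s(1-s)}$, our certificate uses two more numbers per slice:
\begin{equation}\label{eq:gamma}
 \gamma_\mu=\sup_{0<s<1}\frac{\abs{\varphi_\mu(s)}}{w(s)},\qquad\Lambda_\mu=\int w\,d\hat Q_\mu .
\end{equation}
The first is stored along with $\varepsilon_\mu$. The second is a finite sum over the jumps of the sketch. The following cells are designed to make $\gamma_\mu$ small.

\begin{definition}[balanced sketch]\label{def:balanced}
Let $Q_\mu\in L^p$, $m(s)=\min\{s,1-s\}$ and $\beta=\frac14+\frac1{2p}$. Consider the measures
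\[
 A(ds)=m(s)^{-1/2-\beta}\,ds,\qquad V(ds)=m(s)^\beta\,dQ_\mu(s)
\]
on $(0,1)$; both are finite (Appendix~\ref{app:balanced}). With $k=\lceil M/2\rceil$, cut $(0,1)$ at the quantiles of orders $1/k,\dots,(k-1)/k$ of each normalized measure, omitting $V$ if it is zero. The balanced sketch is the centroid sketch on the resulting cells, of which there are at most $2k-1\le M$.
\end{definition}

\noindent\textbf{Choice of slices.}
All upper bounds below involve only the one-dimensional laws $\mu_\ell$. They therefore apply to learned or nonlinear slices with the same moment bound, provided the slices and the measures are chosen independently of the dithers.

\section{Theory}\label{sec:theory}

\subsection{Sliced certificates}
The moment bound enters the analysis of the dithered sketch only through the next lemma, proved in Appendix~\ref{app:size}.

\begin{lemma}[size of a rounded quantile function]\label{lem:size}
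Let $Q$ be nondecreasing with $\norm Q_p\le R$, and put $a_\psi=\langle Q,\psi\rangle$. Then
\begin{equation}\label{eq:weighted}
 \sum_\psi\tau_\psi\abs{a_\psi}\le C_pR^2M^{-2}.
\end{equation}
Any random integer sequence with $\E\abs{z_\psi}\le\abs{a_\psi}/\tau_\psi$ for all $\psi$ is almost surely finitely supported, and its expected code length is at most $C_pM$ bits.
\end{lemma}

\begin{theorem}[dithered certificate]\label{thm:main}
For every $\Theta$ and all $\mu,\nu\in\Pcal_2(\R^d)$, we have $\E\tilde D^2=\SW^2$ and, for $u>0$,
\begin{equation}\label{eq:main}
 \E\bigl(\tilde D-\SW\bigr)^2\le\frac{R^2}{LM^3},\qquad
 \Prob\Bigl(\abs{\tilde D-\SW}>\frac{uR}{\sqrt{LM^3}}\Bigr)\le2e^{-u^2/5}.
\end{equation}
If $\mu,\nu\in\Mcal_p(R)$, then each sketch has expected length at most $C_pLM$ bits, and
\begin{equation}\label{eq:mainsq}
 \E\bigl(\tilde D^2-\SW^2\bigr)^2\le\frac{C_pR^4}{LM^4}.
\end{equation}
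\end{theorem}

\begin{proof}
For real $a,b$ and uniform $U$, the integer $\lfloor a+U\rfloor-\lfloor b+U\rfloor$ has mean $t=a-b$ and lies in $\{\lfloor t\rfloor,\lceil t\rceil\}$. Its variance $v$ is at most $1/4$. Let $Y$ be the product of two independent copies, so that $\E Y=t^2$. If $\abs t\le1$, then $Y$ is Bernoulli with mean $t^2$. If $\abs t>1$, then $\Var Y=2t^2v+v^2\le t^2/2+1/16$. In both cases $\Var Y\le t^2$.

Put $\delta_{\ell\psi}=\langle Q_{\mu_\ell}-Q_{\nu_\ell},\psi\rangle$. By \eqref{eq:estimator}, $\tilde D^2=L^{-1}\sum\tau_\psi^2Y_{\ell\psi}$, where the $Y_{\ell\psi}$ are independent variables of this form with $t=\delta_{\ell\psi}/\tau_\psi$. Parseval's identity gives $\E\tilde D^2=L^{-1}\sum\delta_{\ell\psi}^2=\SW^2$, and
\begin{equation}\label{eq:variance}
 \Var\tilde D^2\le\frac1{L^2}\sum_{\ell,\psi}\tau_\psi^2\delta_{\ell\psi}^2\le\frac{R^2}{LM^3}\,\SW^2 .
\end{equation}
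If $\SW=0$, then $\tilde D=0$. Otherwise $\abs{\tilde D-\SW}\le\abs{\tilde D^2-\SW^2}/\SW$, and \eqref{eq:variance} gives the first bound in \eqref{eq:main}. The tail bound is proved in Appendix~\ref{app:tail}.

Now let $\mu,\nu\in\Mcal_p(R)$. For each $\ell$, \eqref{eq:weighted} gives
\[
 \sum_\psi\tau_\psi^2\delta_{\ell\psi}^2\le\Bigl(\sum_\psi\tau_\psi\abs{\delta_{\ell\psi}}\Bigr)^2\le C_pR^4M^{-4}.
\]
The first inequality of \eqref{eq:variance} then yields \eqref{eq:mainsq}. Finally $\E\abs{\lfloor a+U\rfloor}=\abs a$, so Lemma~\ref{lem:size} bounds the length of each of the $2L$ lists.
\end{proof}

The interval in \eqref{eq:main} depends only on the parameters of the sketch. Choosing $R$ too small can lengthen a sketch but cannot invalidate the interval. For a collection of $n$ measures, taking $u=\sqrt{5\log(n^2/\alpha)}$ certifies all pairwise distances together with probability at least $1-\alpha$.

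\subsection{Minimax rates}
A \emph{$B$-bit scheme} encodes each $\mu\in\Mcal_p(R)$ as a binary string of expected length at most $B$, and computes an estimate $T$ from two such strings. In a randomized scheme, encoder and decoder may use a common random seed of any length. For $q\in\{1,2\}$, let
\[
 \Rcal_q^{\rm ran}(B)=\inf\ \sup_{\mu,\nu\in\Mcal_p(R)}\E\abs{T-\SW^q(\mu,\nu)},
\]
where the infimum is over randomized $B$-bit schemes. Define $\Rcal_q^{\rm det}(B)$ in the same way with deterministic schemes.

\begin{theorem}[optimal error for a bit budget]\label{thm:minimax}
Let $\theta_1,\dots,\theta_L$ be linearly independent and let $M\ge C_p$. Up to factors depending only on $p$,
\begin{align*}
 \Rcal_1^{\rm ran}(LM)&\asymp\frac{R}{M^{3/2}\sqrt L},&
 \Rcal_2^{\rm ran}(LM)&\asymp\frac{R^2}{M^2\sqrt L},\\
 \Rcal_1^{\rm det}(LM)&\asymp\frac RM,&
 \Rcal_2^{\rm det}(LM)&\asymp\frac{R^2}{M^2}.
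\end{align*}
The upper bounds hold for arbitrary directions. The lower bounds hold even if every slice is supported in $[0,R]$ and the decoder knows $\nu$ exactly.
\end{theorem}

The proof is in Appendix~\ref{app:minimax}. Thus, for $\epsilon\le c_pL^{-1/2}$, estimating the distance within $\epsilon R$ takes order $(L/\epsilon)^{2/3}$ bits with randomness and order $L/\epsilon$ bits without it.

Linear independence matters only for the dependence on $L$. For any fixed $\Theta$, measures on the line $\R\theta_1$ satisfy $\SW^2=\bigl(L^{-1}\sum_\ell(\theta_\ell^\top\theta_1)^2\bigr)W_2^2$. The case $L=1$ therefore shows that all four exponents of $M$ are optimal for every $\Theta$, already for measures in the ball of radius $R$.

\subsection{Certificates for centroid sketches}
A dithered sketch is not a probability measure, and its guarantee can fail with small probability. Centroid sketches have neither drawback, so we also sharpen their analysis.

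We use the following integration by parts. Let $G$ be a quantile function, and let $f$ and $G$ lie in conjugate Lebesgue spaces, with $\int_0^1f=0$. Fubini's theorem, applied to $G-G(\frac12)$, gives
\begin{equation}\label{eq:parts}
 \langle f,G\rangle=\int\Bigl(\int_s^1f\Bigr)dG(s).
\end{equation}
In particular, $\langle r_\mu,G\rangle=\int\abs{\varphi_\mu}\,dG\ge0$ for every quantile function $G\in L^2$.

\begin{proposition}[centroid certificate]\label{prop:cert}
Any centroid sketches of $\mu,\nu\in\Pcal_2(\R)$ satisfy
\begin{equation}\label{eq:cert}
 (\varepsilon_\mu-\varepsilon_\nu)^2-2(\Lambda_\mu\gamma_\nu+\Lambda_\nu\gamma_\mu)
 \le W_2^2(\mu,\nu)-D^2\le\varepsilon_\mu^2+\varepsilon_\nu^2 .
\end{equation}
Averaging over slices gives a certificate for $\SW^2-D_{\Theta,M}^2$.
\end{proposition}

\begin{proof}
Expand the square and use $\langle r_\mu,\hat Q_\mu\rangle=\langle r_\nu,\hat Q_\nu\rangle=0$:
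\begin{align}
 W_2^2-D^2&=\norm{r_\mu-r_\nu}^2-2\langle r_\mu,\hat Q_\nu\rangle-2\langle r_\nu,\hat Q_\mu\rangle\label{eq:id1}\\
 &=\varepsilon_\mu^2+\varepsilon_\nu^2-\langle r_\mu,Q_\nu+\hat Q_\nu\rangle-\langle r_\nu,Q_\mu+\hat Q_\mu\rangle.\label{eq:id2}
\end{align}
Line \eqref{eq:id1} is the partition-mismatch identity of \citet{akbari2026}. By \eqref{eq:parts} and \eqref{eq:gamma}, $\langle r_\mu,\hat Q_\nu\rangle\le\gamma_\mu\Lambda_\nu$, and symmetrically. This gives the lower bound. The inner products in \eqref{eq:id2} are nonnegative, which gives the upper bound.
\end{proof}

The upper end of \eqref{eq:cert} improves their bound $(\varepsilon_\mu+\varepsilon_\nu)^2$. The improved rates come from the lower end.

\subsection{Rates: optimal vs.\ balanced cells}
\begin{theorem}[balanced cells]\label{thm:balanced}
If $\norm{Q_\mu}_p\le R$, the balanced sketch satisfies $\gamma_\mu\le C_pRM^{-2}$ and $\varepsilon_\mu\le C_pRM^{-1}$, and every centroid sketch satisfies $\Lambda_\mu\le C_pR$. Consequently, for all $\Theta$ and $\mu,\nu\in\Mcal_p(R)$, balanced sketches obey
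\[
 \abs{\SW^2(\mu,\nu)-D_{\Theta,M}^2(\mu,\nu)}\le C_pR^2M^{-2},
\]
and both ends of the certificate \eqref{eq:cert} are at most $C_pR^2M^{-2}$ in absolute value.
\end{theorem}

No choice of cells has a better order: for $\mu=U[0,1]$ and $\nu=\delta_0$, the gap is $\varepsilon_\mu^2\ge1/(12M^2)$. Optimal quantizers fall short of this rate by a factor $\sqrt M$.

\begin{theorem}[optimal quantizers]\label{thm:optimal}
Let every slice be sketched by any one of its optimal $M$-atom quantizers.
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=1pt]
\item For all $\Theta$ and $\mu,\nu\in\Mcal_p(R)$, each slice has $\gamma\le C_pRM^{-3/2}$, and
\[
 \abs{\SW^2(\mu,\nu)-D_{\Theta,M}^2(\mu,\nu)}\le C_pR^2M^{-3/2}.
\]
For fixed $\Theta,\mu,\nu$, the left side is $o(M^{-3/2})$.
\item For every $M\ge3$, there are laws $\mu,\nu$ on $[-1,1]$ with $D^2-W_2^2\ge M^{-3/2}/8$.
\item For every positive sequence $\eta_M\to0$, there is a single pair of laws $\mu,\nu$ on $[-2,1]$ with $D^2-W_2^2\ge\eta_MM^{-3/2}$ for infinitely many $M$.
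\end{enumerate}
\end{theorem}

The laws in (c) have compact support, so their quantization errors are $O(M^{-1})$. Taking $\eta_M=M^{-1/4}$ shows that their gap is not $O(M^{-2})$, which settles the question of \citet{akbari2026}. The reason is that splitting a cell at $s$ lowers the quantization cost by an amount quadratic in $\varphi_\nu(s)$, whereas a jump of $Q_\mu$ at $s$ produces an error linear in $\varphi_\nu(s)$.

For a pair at positive distance, dividing by $\SW$ gives distance error at most $C_pR^2M^{-3/2}/\SW$ for optimal quantizers and $C_pR^2M^{-2}/\SW$ for balanced cells. The two theorems are proved in Appendices~\ref{app:balanced} and~\ref{app:optimal}.

\section{Conclusion}
The summary that best reconstructs each slice is not the best summary for estimating distances. At the same number of atoms, balanced cells improve the worst-case squared-distance error from $M^{-3/2}$ to $M^{-2}$. Shared dithering also improves the distance itself and makes errors average out across slices, reaching the minimax rates. Its guarantees require a common seed and measures chosen independently of that seed, and its size bound holds in expectation. We have not optimized the constants $C_p$ or tested the sketches at small $M$. The optimal dependence on $L$ remains open when $L>d$, where the slices constrain one another.

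\begin{thebibliography}{99}\small
\bibitem[Aggarwal et~al.(1994)]{aggarwal1994}
A.~Aggarwal, B.~Schieber and T.~Tokuyama. Finding a minimum-weight $k$-link path in graphs with the concave Monge property and applications. \emph{Discrete Comput.\ Geom.}, 12, 1994.
\bibitem[Akbari et~al.(2026)]{akbari2026}
E.~Akbari, J.~Liu, K.~Hamm and S.~Kolouri. Sliced Wasserstein sketches with error certificates. arXiv:2610.20788, 2026.
\bibitem[Alistarh et~al.(2017)]{alistarh2017}
D.~Alistarh, D.~Grubic, J.~Li, R.~Tomioka and M.~Vojnovic. QSGD: Communication-efficient SGD via gradient quantization and encoding. In \emph{NeurIPS}, 2017.
\bibitem[Alon and Klartag(2017)]{alon2017}
N.~Alon and B.~Klartag. Optimal compression of approximate inner products and dimension reduction. In \emph{FOCS}, 2017. arXiv:1610.00239.
\bibitem[Andoni et~al.(2016)]{andoni2016}
A.~Andoni, J.~Chen, R.~Krauthgamer, B.~Qin, D.~P. Woodruff and Q.~Zhang. On sketching quadratic forms. In \emph{ITCS}, 2016.
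\bibitem[Andoni et~al.(2020)]{andoni2020}
A.~Andoni, C.~Burns, Y.~Li, S.~Mahabadi and D.~P. Woodruff. Streaming complexity of SVMs. arXiv:2007.03633, 2020.
\bibitem[Birman and Solomyak(1967)]{birman1967}
M.~Sh. Birman and M.~Z. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Mat.\ Sb.}, 73, 1967.
\bibitem[Bobkov and Ledoux(2019)]{bobkov2019}
S.~Bobkov and M.~Ledoux. One-dimensional empirical measures, order statistics, and Kantorovich transport distances. \emph{Mem.\ Amer.\ Math.\ Soc.}, 261, 2019.
\bibitem[Cohen et~al.(2001)]{cohen2001}
A.~Cohen, W.~Dahmen, I.~Daubechies and R.~DeVore. Tree approximation and optimal encoding. \emph{Appl.\ Comput.\ Harmon.\ Anal.}, 11, 2001.
\bibitem[Elias(1975)]{elias1975}
P.~Elias. Universal codeword sets and representations of the integers. \emph{IEEE Trans.\ Inform.\ Theory}, 21, 1975.
\bibitem[Graf and Luschgy(2000)]{graf2000}
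S.~Graf and H.~Luschgy. \emph{Foundations of Quantization for Probability Distributions}. Lecture Notes in Mathematics 1730, Springer, 2000.
\bibitem[Gr{\o}nlund et~al.(2017)]{gronlund2017}
A.~Gr{\o}nlund, K.~G. Larsen, A.~Mathiasen, J.~S. Nielsen, S.~Schneider and M.~Song. Fast exact $k$-means, $k$-medians and Bregman divergence clustering in 1D. arXiv:1701.07204, 2017.
\bibitem[Jacobs and Phillips(2026)]{jacobs2026}
P.~M. Jacobs and J.~M. Phillips. Optimizing computational-statistical runtime for Wasserstein distance estimation. arXiv:2605.20122, 2026.
\bibitem[Jacques and Cambareri(2017)]{jacques2017}
L.~Jacques and V.~Cambareri. Time for dithering: fast and quantized random embeddings via the restricted isometry property. \emph{Inf.\ Inference}, 6, 2017. arXiv:1607.00816.
\bibitem[Luschgy and Pag\`es(2008)]{luschgy2008}
H.~Luschgy and G.~Pag\`es. Functional quantization rate and mean regularity of processes with an application to L\'evy processes. \emph{Ann.\ Appl.\ Probab.}, 18, 2008.
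\bibitem[Nguyen(2025)]{nguyen2025}
K.~Nguyen. Streaming sliced optimal transport. arXiv:2505.06835, 2025.
\bibitem[Rabin et~al.(2012)]{rabin2012}
J.~Rabin, G.~Peyr\'e, J.~Delon and M.~Bernot. Wasserstein barycenter and its application to texture mixing. In \emph{Scale Space and Variational Methods in Computer Vision}, Springer, 2012.
\bibitem[Vauthier et~al.(2026)]{vauthier2026}
C.~Vauthier, Q.~M\'erigot and A.~Korba. Highly data parallelizable estimation of the sliced-Wasserstein distance using cumulative distribution functions. arXiv:2606.30310, 2026.
\bibitem[Wiesel and Zhang(2023)]{wiesel2023}
J.~Wiesel and E.~Zhang. An optimal transport-based characterization of convex order. \emph{Dependence Modeling}, 11, 2023.
\bibitem[Woodruff(2004)]{woodruff2004}
D.~P. Woodruff. Optimal space lower bounds for all frequency moments. In \emph{SODA}, 2004.
\end{thebibliography}

\appendix
\section{Proofs}\label{app:proofs}
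By scaling, we take $R=1$ throughout.

\subsection{Proof of Lemma~\ref{lem:size}}\label{app:size}
\noindent\textbf{Levels.}
We first show that
\begin{equation}\label{eq:levels}
 \abs{\Psi_n}\le C_p2^n,\qquad\sum_{\psi\in\Psi_n}\abs{a_\psi}\le C_p2^{-n/2}.
\end{equation}
By monotonicity, $\abs Q\ge\abs{Q(s)}$ on $(0,s)$ or on $(s,1)$. Hence $\abs{Q(s)}\le m(s)^{-1/p}$, and $Q$ increases by at most $2\cdot2^{i/p}$ across a block of length $2^{-i}$. For a dyadic interval $I$ in that block,
\[
 0\le\langle Q,\psi_I\rangle\le\tfrac12\abs I^{1/2}\bigl(Q(\sup I)-Q(\inf I)\bigr).
\]
The increments telescope over the $2^k$ intervals of length $2^{-i-k}$ in the block, so their coefficients sum to at most $2^{-(i+k)/2}2^{i/p}=2^{-\kappa i-k/2}$. If $I$ has an endpoint at $0$ or $1$ and length $2^{-i}$, H\"older's inequality gives $\abs{\langle Q,\psi_I\rangle}\le2^{-\kappa i}$. The coefficient of the constant is at most $1$ in absolute value.

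Thus there are at most $4\cdot2^k$ functions of type $(i,k)$, and their absolute coefficients sum to at most $4\cdot2^{-\kappa i-k/2}$. Substituting $k=n-\lfloor\kappa i\rfloor$ gives
\[
 \abs{\Psi_n}\le8\cdot2^n\sum_{i\ge0}2^{-\kappa i},\qquad
 \sum_{\psi\in\Psi_n}\abs{a_\psi}\le4\cdot2^{-n/2}\sum_{i\ge0}2^{-\kappa i/2}.
\]
Since $\kappa>0$, this proves \eqref{eq:levels}. With $\rho_n=2^n/M$, we obtain \eqref{eq:weighted}:
\[
 \sum_\psi\tau_\psi\abs{a_\psi}\le C_pM^{-2}\sum_{n\ge0}\min\{\rho_n^{1/2},\rho_n^{-1/2}\}\le C_pM^{-2}.
\]

\noindent\textbf{Code length.}
Put $K_n=\sum_{\psi\in\Psi_n}\abs{z_\psi}$. By \eqref{eq:steps} and \eqref{eq:levels},
\begin{equation}\label{eq:Kn}
 \E K_n\le C_pM\rho_n^{-3/2}\quad\text{if }\rho_n\le1,\qquad
 \E K_n\le C_pM\rho_n^{-1/2}\quad\text{if }\rho_n>1.
\end{equation}
These bounds are summable, so the support is almost surely finite. It remains to bound the expected sum of $1+\log g+\log\abs{z_\psi}$ over nonzero entries. We use $\log x\le\log y+x/y$ for $x,y\ge1$.

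The levels with $\rho_n\le1$ occupy at most $C_pM$ initial positions. On these levels, $\sum(1+\log g)\le\sum g\le C_pM$. Taking $y=\rho_n^{-5/2}$, the terms $\log\abs{z_\psi}$ of level $n$ have expected sum at most
\[
 \tfrac52\abs{\Psi_n}\log(1/\rho_n)+\rho_n^{5/2}\,\E K_n\le C_pM\rho_n\bigl(1+\log(1/\rho_n)\bigr).
\]

A level with $\rho_n>1$ has at most $K_n$ nonzero entries, and $\sum(1+\log\abs{z_\psi})\le K_n$ over them. Their gaps sum to at most the last position of the level, which is at most $C_pM\rho_n$. Taking $y=\rho_n^2$ for the gaps, the expected contribution of the level is at most
\[
 (1+2\log\rho_n)\,\E K_n+C_pM\rho_n^{-1}\le C_pM\rho_n^{-1/2}(1+\log\rho_n).
\]
The sequence $\rho_n$ is geometric, so each of the last two bounds sums to at most $C_pM$ over its range of levels.\qed

\subsection{The tail bound in Theorem~\ref{thm:main}}\label{app:tail}
Let $Y$ and $t$ be as in the proof of the theorem. For every real $\lambda\le1$,
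\begin{equation}\label{eq:mgf}
 \log\E e^{\lambda(Y-t^2)}\le\tfrac98\lambda^2t^2 .
\end{equation}
Indeed, if $\abs t\le1$, then $Y$ is Bernoulli and the left side is at most $t^2(e^\lambda-1-\lambda)\le t^2\lambda^2$. If $\abs t>1$, then $Y$ lies in an interval of length $2\lfloor\abs t\rfloor+1\le3\abs t$, and Hoeffding's lemma applies.

Put $Z=LM^3\tilde D^2=\sum M^3\tau_\psi^2Y_{\ell\psi}$ and $\zeta=\E Z=LM^3\,\SW^2$. We may assume $\zeta>0$. The weights $M^3\tau_\psi^2$ lie in $(0,1]$. Applying \eqref{eq:mgf} to finite partial sums and then Fatou's lemma gives
\[
 \log\E e^{\lambda(Z-\zeta)}\le\tfrac98\lambda^2\zeta\qquad(\lambda\le1).
\]
If $\sqrt Z>\sqrt\zeta+u$, then $Z-\zeta>u(2\sqrt\zeta+u)$. Chernoff's bound with $\lambda=u/(2\sqrt\zeta+u)$ shows that this has probability at most $\exp(-u^2+\frac9{32}u^2)$. If $\sqrt Z<\sqrt\zeta-u$, then $u<\sqrt\zeta$ and $\zeta-Z>u\sqrt\zeta$. The choice $\lambda=-4u/(9\sqrt\zeta)$ bounds this probability by $\exp(-\frac29u^2)$. Each bound is at most $e^{-u^2/5}$.\qed

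\subsection{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}
\noindent\textbf{Upper bounds.}
It suffices to attain the stated errors with $C_pLM$ bits, and then to replace $M$ by $\lfloor M/C_p\rfloor$. For randomized schemes this is Theorem~\ref{thm:main}.

For deterministic schemes, round each coefficient $a_\psi$ of each slice towards zero, to a multiple $\bar a_\psi$ of $\tau_\psi$. By Lemma~\ref{lem:size}, the integers $\bar a_\psi/\tau_\psi$ take at most $C_pM$ bits. We have $\abs{a_\psi-\bar a_\psi}\le\min\{\tau_\psi,\abs{a_\psi}\}$ and $\abs{\bar a_\psi}\le\abs{a_\psi}$. For the coefficient sequences $a,b$ of two slices, it follows that
\[
 \norm{a-\bar a}_{\ell^2}^2\le\sum_\psi\tau_\psi\abs{a_\psi},\qquad
 \bigl|\norm{a-b}_{\ell^2}^2-\norm{\bar a-\bar b}_{\ell^2}^2\bigr|\le4\sum_\psi\tau_\psi(\abs{a_\psi}+\abs{b_\psi}).
\]
Both are at most $C_pM^{-2}$ by \eqref{eq:weighted}. Averaging the second bound over slices treats $q=2$. The first bound and the triangle inequality treat $q=1$.

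\medskip\noindent\textbf{A hard family.}
Any quantile functions $Q_1,\dots,Q_L$ with values in $[0,1]$ are the slices of a measure in $\Mcal_p(1)$. Indeed, choose vectors $\theta_k^*$ with $\theta_\ell^\top\theta_k^*=\one_{\{k=\ell\}}$, and take the law of $\sum_\ell Q_\ell(U)\theta_\ell^*$ with $U$ uniform on $(0,1)$.

Let $K=64M$ and $J=LK$. For $x\in\{0,1\}^{L\times K}$, let $\mu^x$ have slices
\[
 Q^x_\ell(s)=\begin{cases}
 (j-\frac12-\frac12x_{\ell j})/K,&(j-1)/K<s\le(j-\frac12)/K,\\[2pt]
 (j-\frac12+\frac12x_{\ell j})/K,&(j-\frac12)/K<s\le j/K,
 \end{cases}\qquad j=1,\dots,K.
\]
These functions are nondecreasing with values in $[0,1]$. Writing $d_H$ for Hamming distance,
\begin{equation}\label{eq:hamming}
 \SW^2(\mu^x,\mu^y)=\frac{d_H(x,y)}{4LK^3}\le\frac1{4K^2}.
\end{equation}
We also use a second family. For $\chi\in\{0,1\}^L$ and $\mathbf j\in\{1,\dots,K\}^L$, let $\nu^{\chi,\mathbf j}$ have slice quantiles $\chi_\ell\one_{\{s>(j_\ell-1/2)/K\}}$. The function $Q_\ell^x-Q_\ell^{x'}$ has mean zero on each of the $K$ intervals $((j-1)/K,j/K]$. Hence
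\begin{equation}\label{eq:query}
 \SW^2(\mu^x,\nu^{\chi,\mathbf j})-\SW^2(\mu^{x'},\nu^{\chi,\mathbf j})
 =c(x,x')-\frac1{2LK^2}\sum_{\ell=1}^L\xi_\ell,\qquad
 \xi_\ell=\chi_\ell(x_{\ell j_\ell}-x'_{\ell j_\ell}),
\end{equation}
where $c(x,x')$ does not depend on $\chi$ or $\mathbf j$.

\medskip\noindent\textbf{Distant inputs with the same sketch.}
Fix an $LM$-bit scheme with seed $\omega$ and worst-case expected error $\Delta$. Draw $x$ uniformly, and let $S$ be the sketch of $\mu^x$. Given $(\omega,S)$, let $x'$ be a conditionally independent copy of $x$. We claim that
\begin{equation}\label{eq:far}
 \Prob\bigl(d_H(x,x')\ge J/4\bigr)\ge\tfrac12 .
\end{equation}
The expected length of $S$ is at most $J/64$, so it exceeds $J/16$ with probability at most $1/4$. Fix $\omega$ and a string whose set $F$ of preimages is nonempty. By Hoeffding's inequality, a Hamming ball of radius $J/4$ has at most $2^Je^{-J/8}$ points. The probability that $x\in F$ and $d_H(x,x')<J/4$ is therefore at most
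\[
 \frac{\abs F}{2^J}\cdot\frac{2^Je^{-J/8}}{\abs F}=e^{-J/8}.
\]
There are at most $2^{J/16+1}$ strings of length at most $J/16$, and $2^{J/16+1}e^{-J/8}\le1/4$ because $J\ge64$. This proves \eqref{eq:far}.

Draw $\nu$ independently of $(\omega,x,x')$. The decoder returns the same estimate for $(\mu^x,\nu)$ and $(\mu^{x'},\nu)$, even if it knows $\nu$. Since $(\omega,x')$ has the same law as $(\omega,x)$,
\begin{equation}\label{eq:twopoint}
 2\Delta\ge\E\bigl|\SW^q(\mu^x,\nu)-\SW^q(\mu^{x'},\nu)\bigr|.
\end{equation}

\medskip\noindent\textbf{Randomized lower bounds.}
Let $Z$ be a sum of independent $[-1,1]$-valued variables with total variance $\sigma^2\ge1/16$. Then
\begin{equation}\label{eq:anti}
 \E\abs{Z-c}\ge\sigma/18\qquad\text{for every }c\in\R.
\end{equation}
To see this, put $Z_0=Z-\E Z$. Then $\E Z_0^4\le3\sigma^4+4\sigma^2\le67\sigma^4$. H\"older's inequality gives $\E\abs{Z_0}\ge\sigma^3/(\E Z_0^4)^{1/2}\ge\sigma/9$, and Jensen's inequality gives $\E\abs{Z_0}\le2\,\E\abs{Z-c}$.

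Condition on a pair with $d_H(x,x')\ge J/4$. For $q=1$, take $\nu=\mu^y$ with $y$ uniform. By \eqref{eq:hamming},
\[
 \abs{\SW(\mu^x,\mu^y)-\SW(\mu^{x'},\mu^y)}\ge\frac{\abs{d_H(x,y)-d_H(x',y)}}{4LK^2}.
\]
The difference in the numerator is a sum of $d_H(x,x')$ independent uniform signs. Combining \eqref{eq:far}, \eqref{eq:twopoint} and \eqref{eq:anti} gives $\Delta\ge c\sqrt J/(LK^2)=cK^{-3/2}L^{-1/2}$ with an absolute $c>0$.

For $q=2$, take $\nu=\nu^{\chi,\mathbf j}$ with $\chi,\mathbf j$ independent and uniform. The $\xi_\ell$ in \eqref{eq:query} are independent, and
\[
 \sum_\ell\Var\xi_\ell\ge\sum_\ell\E\Var(\xi_\ell\mid j_\ell)=\frac{d_H(x,x')}{4K}\ge\frac L{16}.
\]
The same three inequalities give $\Delta\ge c\sqrt L/(LK^2)=cK^{-2}L^{-1/2}$.

\medskip\noindent\textbf{Deterministic lower bounds.}
By \eqref{eq:far}, there are fixed $x,x'$ with the same sketch and $d_H(x,x')\ge J/4$. For $q=1$, take $\nu=\mu^x$. By \eqref{eq:hamming}, the two true distances differ by at least $1/(4K)$, so $\Delta\ge1/(8K)$.

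For $q=2$, exchange $x$ and $x'$ if necessary so that $x_{\ell j}-x'_{\ell j}=1$ in at least $J/8$ positions. These positions meet at least $L/8$ slices. Some choice of $(\chi,\mathbf j)$ therefore has $\sum_\ell\xi_\ell\ge L/8$, whereas $\chi=0$ has $\sum_\ell\xi_\ell=0$. For one of these two choices, \eqref{eq:query} has absolute value at least $1/(32K^2)$. Hence $\Delta\ge1/(64K^2)$.\qed

\subsection{Proof of Theorem~\ref{thm:balanced}}\label{app:balanced}
Write $Q=Q_\mu$, and let $p'<2$ be conjugate to $p$. Since $\beta<1/2$, the total mass $\abs A$ is finite. Since $\beta>1/p$, the derivatives of $m^\beta$ and of $w$ belong to $L^{p'}$. Both functions vanish at $0$ and $1$. Applying \eqref{eq:parts} with $f=-(m^\beta)'$ and $f=-w'$, and then H\"older's inequality, gives
\begin{equation}\label{eq:masses}
 \abs V\le C_p,\qquad\int w\,dQ\le C_p,\qquad\Lambda_\mu\le C_p\norm{\hat Q_\mu}_p\le C_p .
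\end{equation}
The last step is Jensen's inequality, and it holds for any choice of cells.

Let $(a,b)$ be the interior of a balanced cell. By construction, $A((a,b))\le\abs A/k$ and $V((a,b))\le\abs V/k$; this remains true when $V$ has atoms. For $s\in(a,b)$, formula \eqref{eq:parts} with $f=\one_{(s,b)}-\frac{b-s}{b-a}\one_{(a,b)}$ gives
\[
 \abs{\varphi_\mu(s)}=\int_{(a,b)}\Gamma(s,u)\,dQ(u),\qquad
 \Gamma(s,u)=\frac{(\min\{s,u\}-a)(b-\max\{s,u\})}{b-a}.
\]
Put $h=b-a$ and $\bar m=\sup_{(a,b)}m$. Then $\Gamma(s,u)\le\min\{m(s),h\}$ and $\bar m\le m(s)+h$, so
\[
 \Gamma(s,u)\le\frac{2h\,m(s)}{m(s)+h}\le\frac{2h\,m(s)}{\bar m}.
\]
The same bound holds with $m(u)$ in place of $m(s)$. Take the geometric mean of the two bounds and use $\beta<1/2$ and $m(u)\le\bar m$:
\[
 \Gamma(s,u)\le2h\,\bar m^{-1/2-\beta}\,m(s)^{1/2}m(u)^\beta\le2A((a,b))\,m(s)^{1/2}m(u)^\beta .
\]
Integration against $dQ(u)$ gives $\abs{\varphi_\mu(s)}\le2m(s)^{1/2}\abs A\abs V/k^2$. Since $m\le2w^2$, we obtain $\gamma_\mu\le C_pM^{-2}$. Finally, by \eqref{eq:parts} and \eqref{eq:masses},
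\[
 \varepsilon_\mu^2=\langle r_\mu,Q\rangle=\int\abs{\varphi_\mu}\,dQ\le\gamma_\mu\int w\,dQ\le C_pM^{-2}.
\]
The remaining claims follow from Proposition~\ref{prop:cert}.\qed

\subsection{Proof of Theorem~\ref{thm:optimal}}\label{app:optimal}
For a quantile function $Q\in L^2$, put $v(a,b)=\min_z\int_a^b(Q-z)^2$. The optimal squared quantization error $e_M$ is the least sum of $v$ over partitions of $(0,1)$ into $M$ intervals. We use the following standard fact \citep[Theorems~4.1 and~4.2]{graf2000}: if the support has at least $M$ points, every optimal quantizer has exactly $M$ atoms, and the boundaries of their Voronoi intervals carry no mass. In particular, no atom of the input is divided between cells.

\begin{lemma}[convexity of the optimal cost]\label{lem:convex}
The differences $e_M-e_{M+1}$ are nonincreasing in $M$.
\end{lemma}
\begin{proof}
We first check that, for $a\le b<c\le d$,
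\begin{equation}\label{eq:monge}
 v(a,c)+v(b,d)\le v(a,d)+v(b,c).
\end{equation}
Let $y$ and $z$ be the means of $Q$ on $(a,d)$ and $(b,c)$. If $y\le z$, use the value $y$ on $(a,c)$ and $z$ on $(b,d)$. The resulting cost equals the right side plus $\int_c^d[(Q-z)^2-(Q-y)^2]$. This integral is nonpositive because $Q\ge z\ge y$ on $(c,d)$. If $y>z$, use $z$ on $(a,c)$ and $y$ on $(b,d)$, and argue on $(a,b)$.

Let $s_0<\dots<s_{M-1}$ and $t_0<\dots<t_{M+1}$ be optimal partitions into $M-1$ and $M+1$ cells. Let $j\ge1$ be the least index with $t_{j+1}\le s_j$; the index $M-1$ has this property. Then $s_{j-1}\le t_j<t_{j+1}\le s_j$. The partitions
\[
 (s_0,\dots,s_{j-1},t_{j+1},\dots,t_{M+1})\quad\text{and}\quad(t_0,\dots,t_j,s_j,\dots,s_{M-1})
\]
have $M$ cells each. By \eqref{eq:monge}, their total cost is at most $e_{M-1}+e_{M+1}$. Hence $2e_M\le e_{M-1}+e_{M+1}$.
\end{proof}

\noindent\textbf{Part (a).}
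It suffices to treat one slice. Theorem~\ref{thm:balanced} gives $e_M\le C_pM^{-2}$. With $k=\lceil M/2\rceil$, Lemma~\ref{lem:convex} then gives
\[
 e_M-e_{M+1}\le\frac{e_k}{M+1-k}\le C_pM^{-3}.
\]
Splitting an optimal cell $(a,b]$ at an interior point $s$ produces a competitor with one more cell. The cost it saves is therefore at most $e_M-e_{M+1}$, that is,
\begin{equation}\label{eq:split}
 \varphi_\mu(s)^2\Bigl(\frac1{s-a}+\frac1{b-s}\Bigr)\le C_pM^{-3}.
\end{equation}
The factor in parentheses is at least $1/s+1/(1-s)=w(s)^{-2}$. Thus $\gamma_\mu\le C_pM^{-3/2}$, and the uniform bound follows from \eqref{eq:cert} and \eqref{eq:masses}.

Now fix $\mu,\nu$. We claim that $M^{3/2}\varphi_\mu(s)\to0$ for every $s\in(0,1)$. Suppose first that $Q_\mu$ is not constant on any neighbourhood of $s$. A cell containing a fixed neighbourhood of $s$ has cost bounded away from zero, whereas $e_M\to0$. The distance from $s$ to the nearest cell boundary therefore tends to zero, and \eqref{eq:split} proves the claim. Otherwise $s$ lies in a maximal open interval on which $Q_\mu$ is constant. On this interval $\abs{\varphi_\mu}=\int_0^{\,\cdot}(\hat Q_\mu-Q_\mu)$ is convex, so it is bounded by its values at the endpoints. Each endpoint is $0$, $1$, or a point of the first kind, and the claim follows again.

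By \eqref{eq:id1}, \eqref{eq:parts} and $\varepsilon_\mu,\varepsilon_\nu=O(M^{-1})$,
\[
 W_2^2-D^2=-2\int\abs{\varphi_\mu}\,dQ_\nu-2\int\abs{\varphi_\nu}\,dQ_\mu+O(M^{-2}).
\]
After multiplication by $M^{3/2}$, both integrands tend to zero pointwise and are bounded by $C_pw$, which is integrable by \eqref{eq:masses}. Dominated convergence gives $W_2^2-D^2=o(M^{-3/2})$.

\medskip\noindent\textbf{Part (b).}
Let $\mu=\frac12(\delta_{-1}+\delta_1)$, which is sketched exactly, and put $h=M^{-3/2}/4$. Let $\nu$ give mass $1/4$ to each of $\pm h$. Spread a further mass $1/4$ evenly over each of the sets
\[
 \{-i/M:1\le i\le\lfloor(M-1)/2\rfloor\},\qquad\{i/M:1\le i\le\lceil(M-1)/2\rceil\}.
\]
Then $\nu$ has $M+1$ atoms, each of mass at least $1/(2M)$. An optimal quantizer merges exactly one adjacent pair. Merging masses $a,b$ at distance $g$ costs $abg^2/(a+b)$. For the pair $\pm h$ this is $h^2/2=1/(32M^3)$. Every other adjacent pair has $g\ge1/(2M)$ and costs at least $1/(16M^3)$.

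The central pair is therefore the one merged. Hence $r_\nu$ equals $-h$ on $(\frac14,\frac12]$, equals $h$ on $(\frac12,\frac34]$, and vanishes elsewhere. By \eqref{eq:id1}, $D^2-W_2^2=h-h^2/2\ge M^{-3/2}/8$.

\medskip\noindent\textbf{Part (c).}
Choose integers $M_1<M_2<\cdots$ such that
\begin{equation}\label{eq:Mi}
 \eta_{M_i}+3M_i^{-1/2}\le2^{-2i-6}.
\end{equation}
In particular $M_i\ge2^{4i+12}$. Put $x_i=1-2^{-i}$ and $h_i=M_i^{-3/2}/16\le2^{-i-3}$, and define
\[
 \nu=\tfrac12U[-2,-1]+\sum_{i\ge1}2^{-i-2}\bigl(\delta_{x_i-h_i}+\delta_{x_i+h_i}\bigr).
\]
With $u_i=\nu((-\infty,x_i])$, let $\mu$ be the law on $[0,1]$ with $Q_\mu=\sum_{i\ge1}2^{-i}\one_{(u_i,1)}$.

Let $e_M$ refer to $\nu$. Its uniform component gives $e_M\ge1/(24M^2)$, and a regular grid on $[-2,1]$ gives $e_M\le9/(4M^2)$. By Lemma~\ref{lem:convex},
\begin{equation}\label{eq:increment}
 e_{M-1}-e_M\ge\frac{e_M-e_{11M}}{10M}\ge\frac1{480M^3}.
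\end{equation}

Fix $i\ge2$ and any optimal quantizer of $\nu$ with $M=M_i$ atoms. The atoms of pairs $i-1$, $i$ and $i+1$ have masses at least $2^{-i-3}$, and pair $i$ is at distance at least $2^{-i-2}$ from the other two. A cell meeting pair $i$ and a neighbouring pair would cost at least $2^{-3i-8}$, which exceeds $9/(4M^2)$. Since cells are intervals, pair $i$ therefore forms either one whole cell or two singleton cells. In the second case, merging them would give
\[
 e_{M-1}-e_M\le2^{-i-1}h_i^2\le\frac1{1024M^3},
\]
contrary to \eqref{eq:increment}. So pair $i$ is one cell, and $\abs{\varphi_\nu(u_i)}=2^{-i-2}h_i$.

By \eqref{eq:parts}, $\langle r_\nu,Q_\mu\rangle\ge2^{-i}\abs{\varphi_\nu(u_i)}=2^{-2i-6}M^{-3/2}$. The other three inner products in \eqref{eq:id2} are nonnegative, and $\varepsilon_\mu^2+\varepsilon_\nu^2\le(\frac14+\frac94)M^{-2}$. Using \eqref{eq:Mi}, we conclude that
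\[
 D^2-W_2^2\ge2^{-2i-6}M^{-3/2}-3M^{-2}\ge\eta_MM^{-3/2}
\]
for $M=M_i$ and every $i\ge2$.\qed

\section{Implementation details}\label{app:impl}
We count arithmetic operations per slice for an input with $N$ weighted points, after projection and sorting. The exact optimal quantizer used by \citet{akbari2026} takes $O(MN)$ operations with the SMAWK-based solver.

\noindent\textbf{Balanced sketch.}
The quantiles of $A$ have a closed form, and $V$ has at most $N-1$ atoms. The function $\varphi_\mu$ is piecewise linear with $O(N+M)$ pieces. The cells, their means, $\varepsilon_\mu$ and $\gamma_\mu$ are therefore computed in $O(N+M)$ operations. The value of $R$ is not needed.

\noindent\textbf{Dithered sketch.}
Definition~\ref{def:dither} involves infinitely many levels. Let $\mu\in\Mcal_p(R)$ and $2^{n_*}\ge M$. By \eqref{eq:Kn}, discarding all levels above $n_*$ changes the sketch with probability at most $C_pLM^{3/2}2^{-n_*/2}$. This is at most $\alpha$ for some $n_*\le C_p\log(2LM/\alpha)$, and then the failure probability in \eqref{eq:main} increases by at most $2\alpha$.

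The retained basis functions have supports of length at least $2^{-(n_*+1)/\kappa}$. The coefficient of $\psi_I$ vanishes unless $I$ contains a jump of the quantile function in its interior, and a zero coefficient is always rounded to zero. By \eqref{eq:parts}, one pass over the jumps computes all nonzero coefficients of a given support length. With random access to the dithers, the stored integers are thus obtained in at most $C_pN\log(2LM/\alpha)$ operations per slice.

\end{document}
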